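\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rtwo}{r^{\ell_2^2}_{\epsilon,R,n,k}}
\newcommand{\rone}{r^{\ell_1}_{\epsilon,R,n,k}}

\title{The Randomness Cost of Local Privacy: Short Proofs and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How well can a distribution be estimated under $\epsilon$-local differential privacy (LDP) when each user has only $R$ bits of randomness? Girgis, Data, Chaudhuri, Fragouli, and Diggavi stated a minimax lower bound with two regimes, separated by a critical value of $R$. We give a short, self-contained proof for both regimes and for both the $\ell_1$ and the $\ell_2^2$ loss. It replaces their non-convex optimization problem by an inspection of one binary test. Above the critical value we obtain their bound with a slightly better constant, under a sample-size condition that is necessary up to a constant factor. Below it their bound is false as stated: for bounded $\epsilon$ the squared error scales as $1/p_R$ and not as $1/p_R^2$, where $p_R$ is the inverse binary entropy of $R$. We prove the corrected bound and a matching upper bound. We also give a single short proof, at full strength, of their two theorems on the key entropy needed for private recoverability.
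\end{abstract}

\section{Introduction}

In local differential privacy, each user randomizes her own data before anyone else sees it. Girgis et al.~\cite{GDCFD} asked what happens when this randomization has an entropy budget. In their model, $n$ users hold independent samples from a distribution on $k$ symbols. Each user releases the output of an $\epsilon$-LDP mechanism that has entropy at most $R$ on every input. An analyst then estimates the distribution. We revisit two of their settings.

{\sf (i)} \emph{Single-level privacy.} The analyst sees only the outputs, and the question is the minimax risk. The main result here is the lower bound \cite[Theorem~1]{GDCFD}.\footnote{All statements and numbering attributed to \cite{GDCFD} refer to its arXiv version.}

{\sf (ii)} \emph{Private recoverability.} A second analyst holds the user's random key and must recover her input exactly. The question is the least possible entropy of the key \cite[Theorems~4 and~6]{GDCFD}.

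\subsection{Motivation}

The proof of the lower bound in \cite{GDCFD} maximizes an $f$-divergence over all mechanisms that satisfy both constraints. This problem is non-convex. It is treated by a reduction to binary outputs and a plot of the feasible region. The reduction is delicate, because merging outputs generally decreases an $f$-divergence.

Total variation does not have this difficulty. It is attained by a single event, and the indicator of that event has no more entropy than the output. We therefore apply the entropy constraint to total variation alone. Privacy then converts the result into a Hellinger bound, which is what the minimax argument needs.

\subsection{Contributions}

$\bullet$ We prove a minimax lower bound for all $\epsilon$, $R$, $n$, and $k\ge2$ (Theorem~\ref{thm:lower}). The proof consists of two elementary lemmas and an average over a hypercube. One calculation covers both regimes, both losses, and both parities of $k$. In \cite{GDCFD}, an argument by Assouad's method and Pinsker's inequality is followed by a second one, using the van Trees inequality, to reach the stated constant.

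$\bullet$ We show that \cite[Theorem~1]{GDCFD} cannot be proved exactly as printed. It needs a sample-size condition, and its low-randomness branch fails at every sample size once $R$ is small. Theorem~\ref{thm:upper} supplies the counterexample. It also shows that, for bounded $\epsilon$, our replacement is optimal up to a constant. Corollary~\ref{cor:compare} gives the precise comparison.

$\bullet$ We prove both recoverability theorems with one chain of entropy inequalities (Theorem~\ref{thm:key}). No reduction of the key alphabet and no induction on the number of samples is needed.

\subsection{Related work}

Without a randomness constraint, minimax lower bounds for this problem were proved by Duchi, Jordan, and Wainwright~\cite{DJW} and by Ye and Barg~\cite{YB}. Barnes, Chen, and \"Ozg\"ur~\cite{BCO} obtained them through Fisher information. Our averaging step is the classical argument of Assouad and Le Cam (see \cite[Chapter~2]{Tsy}), which we write out in full.

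Bounding an output divergence by the squared total variation of the inputs goes back to \cite{DJW} and was sharpened by Asoodeh and Zhang~\cite{AZ}. Ghazi and Issa~\cite{GI} proved such bounds for mechanisms that satisfy both LDP and a total variation constraint. Lemma~\ref{lem:hell} is a simple Hellinger inequality of their type. The high-randomness case of Lemma~\ref{lem:tv} is known \cite{KOV}. What we add is its low-randomness case, which connects the entropy budget to this line of work. The randomness needed for central differential privacy is studied in \cite{CSV,KP}. In particular, \cite{KP} uses the related fact that a distribution of low entropy has a heavy atom.

Our upper bound uses the one-bit Hadamard scheme of Acharya and Sun~\cite{AS}, as adapted in \cite{GDCFD}. Only the variance estimate changes. For recoverability we use Shannon's inequality between key entropy and equivocation~\cite{Sha}, together with the cube description of private likelihoods from~\cite{KOV}. The proof of \cite[Theorem~6]{GDCFD} contains a related entropy decomposition, but it relies on their Theorem~4, which is proved separately.

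\subsection{Paper organization}

Section~\ref{sec:prelim} defines the two problems. Section~\ref{sec:main} states the results and compares them with \cite{GDCFD}. Section~\ref{sec:single} proves the risk bounds, and Section~\ref{sec:rec} proves the bound on the key.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\textbf{Notation:} Let $[k]=\{1,\dots,k\}$, where $k\ge2$, and let $\Delta_k$ be the set of distributions on $[k]$. Entropy $H$ is measured in bits, and $H_2$ is the binary entropy function. For distributions $P,P'$ on a common discrete set, put
\[
\|P-P'\|_{\TV}=\frac12\sum_y|P(y)-P'(y)|,\qquad
\rho(P,P')=\sum_y\sqrt{P(y)P'(y)}.
\]

\subsection{Randomness in LDP Mechanisms}

A mechanism is a conditional distribution $Q(y|x)$ from $[k]$ to a finite set $\mathcal Y$. It is \emph{$(\epsilon,R)$-LDP} if
\[
Q(y|x)\le e^\epsilon Q(y|x')\quad\text{and}\quad H\big(Q(\cdot|x)\big)\le R
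\qquad\text{for all }x,x',y.
\]
We discard outputs that never occur, so every $Q(y|x)$ is positive.

The critical amount of randomness is $R_\epsilon=H_2\big(\frac{e^\epsilon}{e^\epsilon+1}\big)$. For $R<R_\epsilon$, let $p_R\in[0,\frac12]$ solve $H_2(p_R)=R$. Then $p_R<\frac1{e^\epsilon+1}$. We use three parameters throughout:
\begin{equation}\label{eq:param}
q=\begin{cases}\frac{e^\epsilon}{e^\epsilon+1}&\text{if }R\ge R_\epsilon,\\[2pt] p_R&\text{if }R<R_\epsilon,\end{cases}
\qquad \gamma=q(1-e^{-\epsilon}),\qquad J=(e^\epsilon-1)\gamma .
\end{equation}

\subsection{Problem Formulation}

\textbf{\em Risk minimization:} The inputs $X_1,\dots,X_n$ are i.i.d.\ with law $\bp\in\Delta_k$. Independently of the other users, user $i$ releases $Y_i\sim Q_i(\cdot|X_i)$, where $Q_i$ is $(\epsilon,R)$-LDP. For the losses $\ell_1(\hat\bp,\bp)=\|\hat\bp-\bp\|_1$ and $\ell_2^2(\hat\bp,\bp)=\|\hat\bp-\bp\|_2^2$, the minimax risk is
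\[
r^\ell_{\epsilon,R,n,k}=\inf_{Q_1,\dots,Q_n}\ \inf_{\hat\bp}\ \sup_{\bp\in\Delta_k}\E\,\ell\big(\hat\bp(Y_1,\dots,Y_n),\bp\big).
\]

\textbf{\em Private recoverability:} A user holds $T\ge1$ samples $\mathbf x\in[k]^T$ and a discrete key $U\in\mathcal U$ whose law does not depend on $\mathbf x$. She releases $Y=f(\mathbf x,U)\in\mathcal Y$. The sets $\mathcal U$ and $\mathcal Y$ contain only values that occur with positive probability for some input. Write $Q(y|\mathbf x)=\Pr[f(\mathbf x,U)=y]$. The mechanism is \emph{$\epsilon$-DP-Rec} if $\mathbf x$ is determined by $(Y,U)$ and $Q(y|\mathbf x)\le e^\epsilon Q(y|\mathbf x')$ whenever $\mathbf x,\mathbf x'$ differ in one coordinate. For $T=1$ this is called \emph{$\epsilon$-LDP-Rec}.

\section{Main Results}\label{sec:main}

\subsection{Single-level Privacy}

\begin{theorem}\label{thm:lower}
Let $\epsilon,R\ge0$, $n\ge1$, and $k\ge2$. With the convention $1/0=\infty$, define
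\[
\tau_*=\frac{k}{8nJ}=
\begin{cases}
\dfrac{k(e^\epsilon+1)}{8n(e^\epsilon-1)^2}&\text{if }R\ge R_\epsilon,\\[10pt]
\dfrac{ke^\epsilon}{8np_R(e^\epsilon-1)^2}&\text{if }R<R_\epsilon,
\end{cases}
\qquad\qquad \sigma=\min\Big\{\tau_*,\frac1{8k}\Big\}.
\]
Then $\rtwo\ge\sigma$ and $\rone\ge\sqrt{k\sigma/8}$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $\epsilon,R>0$, $n\ge1$, and $k\ge2$, and define
\[
\kappa=\frac{2k\min\{1,4q\}}{n\gamma^2}.
\]
Then $\rtwo\le\kappa$ and $\rone\le\sqrt{k\kappa}$. Moreover, $\kappa\le 64e^\epsilon\tau_*$.
\end{theorem}

Replacing $\min\{1,4q\}$ by $1$ gives exactly \cite[Theorem~2]{GDCFD}. Since $\sigma=\tau_*$ for $n\ge k^2/J$, the two theorems determine the rate in the high-privacy regime.

\begin{corollary}\label{cor:rate}
For $R>0$, $0<\epsilon=\mathcal O(1)$, and $n\ge k^2/J$,
\[
\rtwo=\begin{cases}
\Theta\big(\frac{k}{n\epsilon^2}\big)&\text{if }R\ge R_\epsilon,\\[3pt]
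\Theta\big(\frac{k}{np_R\epsilon^2}\big)&\text{if }R<R_\epsilon,
\end{cases}
\qquad\qquad \rone=\Theta\Big(\sqrt{k\,\rtwo}\Big).
\]
\end{corollary}

We now compare with \cite[Theorem~1]{GDCFD}. That theorem asserts, for all values of the parameters, that
\begin{equation}\label{eq:printed}
\rtwo\ge\tau\quad\text{and}\quad\rone\ge\sqrt{k\tau/8},\qquad\text{where}\quad
\tau=\begin{cases}
\frac{k(e^\epsilon+1)^2}{16ne^\epsilon(e^\epsilon-1)^2}&\text{if }R\ge R_\epsilon,\\[4pt]
\frac{ke^\epsilon}{16np_R^2(e^\epsilon-1)^2}&\text{if }R<R_\epsilon.
\end{cases}
\end{equation}

\begin{corollary}\label{cor:compare}
Let $\epsilon,R>0$ and $k\ge2$.
\begin{enumerate}
\item[(a)] If $R\ge R_\epsilon$, both inequalities in \eqref{eq:printed} hold whenever $k\tau\le1/8$. The second is false whenever $k\tau>32$. Thus our condition on $n$ is necessary up to a constant factor.
\item[(b)] If $R<R_\epsilon$ and $n\ge k^2/J$, both inequalities hold with $2p_R\tau$ in place of $\tau$.
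\item[(c)] If $R<R_\epsilon$, then $\rtwo\le128e^\epsilon p_R\tau$ for every $n$. The first inequality in \eqref{eq:printed} is therefore false for $p_R<e^{-\epsilon}/128$, and both are false for $p_R<e^{-\epsilon}/1024$. No change of the numerical constant repairs them.
\end{enumerate}
\end{corollary}

\begin{proof}
For $R\ge R_\epsilon$ we have $\tau_*=\frac{2e^\epsilon}{e^\epsilon+1}\tau\ge\tau$. Theorem~\ref{thm:lower} and the trivial bound $\rone\le2$ give (a). For $R<R_\epsilon$ we have $\tau_*=2p_R\tau$. Theorem~\ref{thm:lower} then gives (b), and Theorem~\ref{thm:upper} gives (c).
\end{proof}

For $p_R$ between $e^{-\epsilon}/128$ and $1/(e^\epsilon+1)$, we claim the printed bound only up to the factor in (b).

\begin{remark}
The extra factor of $p_R$ enters in \cite[Lemma~2]{GDCFD}. For $R<R_\epsilon$, that lemma asserts
\[
\sum_y\frac{(Q(y|x)-Q(y|x'))^2}{Q(y|x)+Q(y|x')}\le2p_R^2(1-e^{-\epsilon})^2 .
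\]
Consider the admissible binary mechanism with $Q(1|x)=p_R$ and $Q(1|x')=p_Re^{-\epsilon}$. The term $y=1$ alone equals $p_R(1-e^{-\epsilon})^2/(1+e^{-\epsilon})$. This exceeds the asserted bound when $0<p_R<1/4$.
\end{remark}

\subsection{Private Recoverability}

For $s\in\{0,\dots,k\}$, let $\pi^s\in\Delta_k$ be proportional to the vector with $s$ entries equal to $e^\epsilon$ and $k-s$ entries equal to $1$. For $\epsilon>0$, put
\[
l=k\,\frac{e^\epsilon(\epsilon-1)+1}{(e^\epsilon-1)^2},\qquad
h=\min_{s\in\{\lfloor l\rfloor,\lceil l\rceil\}}H(\pi^s).
\]
For $\epsilon=0$ every $\pi^s$ is uniform, and we put $h=\log_2k$.

\begin{theorem}\label{thm:key}
Every $\epsilon$-DP-Rec mechanism on $[k]^T$ satisfies
\[
|\mathcal U|\ge|\mathcal Y|\ge k^T\qquad\text{and}\qquad H(U)\ge Th .
\]
There is an $\epsilon$-DP-Rec mechanism for which all three inequalities are equalities.
\end{theorem}

This is \cite[Theorem~4]{GDCFD} for $T=1$ and \cite[Theorem~6]{GDCFD} for general $T$. As in their proof, sufficiency of the conditions means that the bounds are attained.

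\section{Single-level Privacy (Proofs of Theorem~\ref{thm:lower} and Theorem~\ref{thm:upper})}\label{sec:single}

\subsection{Lower Bound Using a Binary Test}

The entropy constraint is used only in the first lemma.

\begin{lemma}\label{lem:tv}
If $Q$ is $(\epsilon,R)$-LDP, then $\|Q(\cdot|x)-Q(\cdot|x')\|_{\TV}\le\gamma$ for all $x,x'$.
\end{lemma}

\begin{proof}
The distance equals $a-b$, where $a=Q(A|x)$ and $b=Q(A|x')$ for some event $A$. Privacy, applied to $A$ and to its complement, gives $b\ge e^{-\epsilon}a$ and $1-a\ge e^{-\epsilon}(1-b)$. Hence
\[
a-b\le(1-e^{-\epsilon})\min\{a,1-b\}.
\]
It remains to show that $a$ and $1-b$ cannot both exceed $q$. If they do, then both exceed $\frac{e^\epsilon}{e^\epsilon+1}$. For $R\ge R_\epsilon$ this is the definition of $q$. For $R<R_\epsilon$, note that the indicator of $A$ is a function of the output, so $H_2(a)\le R$ and $H_2(1-b)\le R$. A number larger than $p_R$ with binary entropy at most $R$ is at least $1-p_R>\frac{e^\epsilon}{e^\epsilon+1}$. In either case $a>\frac{e^\epsilon}{e^\epsilon+1}>e^\epsilon b$, which contradicts privacy.
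\end{proof}

\begin{lemma}\label{lem:hell}
Let $Q$ be $(\epsilon,R)$-LDP, and let $M,M'$ be its output distributions for the input distributions $\bp,\bp'$. If $\|\bp-\bp'\|_{\TV}=t$, then $\rho(M,M')\ge1-Jt^2/4$.
\end{lemma}

\begin{proof}
Normalizing the positive and negative parts, write $\bp-\bp'=t(\mathbf v-\mathbf v')$ with $\mathbf v,\mathbf v'\in\Delta_k$. Then
\[
M-M'=t\sum_{x,x'}v_xv'_{x'}\big(Q(\cdot|x)-Q(\cdot|x')\big).
\]
Let $\mu(y)=\min_xQ(y|x)$. Privacy gives $|M(y)-M'(y)|\le t(e^\epsilon-1)\mu(y)$, and Lemma~\ref{lem:tv} gives $\sum_y|M(y)-M'(y)|\le2t\gamma$. Since $M,M'\ge\mu$,
\[
2-2\rho(M,M')=\sum_y\frac{(M(y)-M'(y))^2}{\big(\sqrt{M(y)}+\sqrt{M'(y)}\big)^2}
\le\sum_y\frac{(M(y)-M'(y))^2}{4\mu(y)}
\le\frac{t(e^\epsilon-1)}4\cdot2t\gamma=\frac{Jt^2}2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix the mechanisms and an estimator $\hat\bp$. Let $t=\min\{1/k,\,1/\sqrt{nJ}\}$. For $\nu\in\{-1,1\}^k$, define
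\[
p^\nu_x=\frac1k+\frac t2\Big(\nu_x-\frac1{k-1}\sum_{x'\ne x}\nu_{x'}\Big),\qquad x\in[k].
\]
These numbers sum to one and are at least $1/k-t\ge0$, so $\bp^\nu\in\Delta_k$.

Fix $x$ and $\nu$, and let $\nu'$ be $\nu$ with the sign of $\nu_x$ reversed. This moves coordinate $x$ by $t$, and each other coordinate by $t/(k-1)$ in the opposite direction. So $\|\bp^\nu-\bp^{\nu'}\|_{\TV}=t$. Let $P,P'$ be the laws of $(Y_1,\dots,Y_n)$ under $\bp^\nu,\bp^{\nu'}$. Since $\rho$ is multiplicative over independent coordinates, Lemma~\ref{lem:hell} and Bernoulli's inequality give
\begin{equation}\label{eq:aff}
\rho(P,P')^2\ge(1-Jt^2/4)^{2n}\ge1-nJt^2/2\ge1/2 .
\end{equation}

The errors $a=|\hat p_x-p^\nu_x|$ and $a'=|\hat p_x-p^{\nu'}_x|$ satisfy $a+a'\ge t$. Hence, at every output sequence and for $\alpha\in\{1,2\}$,
\[
Pa^\alpha+P'a'^\alpha\ge t^\alpha\frac{PP'}{P+P'} .
\]
For $\alpha=1$ this holds because the fraction is at most $\min\{P,P'\}$. For $\alpha=2$ it is the Cauchy--Schwarz inequality $(a+a')^2\le(Pa^2+P'a'^2)(1/P+1/P')$. Summing over output sequences, and using Cauchy--Schwarz again and then \eqref{eq:aff}, we get
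\[
\E_P[a^\alpha]+\E_{P'}[a'^\alpha]\ge t^\alpha\sum\frac{PP'}{P+P'}
\ge t^\alpha\,\frac{\big(\sum\sqrt{PP'}\big)^2}{\sum(P+P')}\ge\frac{t^\alpha}4 .
\]
The pairs $\{\nu,\nu'\}$ partition the hypercube. So for uniformly random $\nu$, coordinate $x$ contributes at least $t^\alpha/8$ to the expected loss. Summing over $x$ gives
\[
\max_\nu\ \E_{\bp^\nu}\|\hat\bp-\bp^\nu\|_\alpha^\alpha\ge kt^\alpha/8 .
\]
The right side equals $\sigma$ for $\alpha=2$ and $\sqrt{k\sigma/8}$ for $\alpha=1$.
\end{proof}

\subsection{Upper Bound Using Hadamard Response}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The $\ell_1$ bound follows from the $\ell_2^2$ bound by Cauchy--Schwarz. Also, by \eqref{eq:param}, $\kappa\le8kq/(n\gamma^2)=64e^\epsilon\tau_*$. It remains to prove $\rtwo\le\kappa$.

Let $K$ be the power of two with $k\le K<2k$. If $n<K$, then $\kappa\ge1$ because $\gamma\le q\le1$, and the estimator that always returns the uniform distribution suffices. Otherwise, form $K$ groups $G_1,\dots,G_K$ of $m=\lfloor n/K\rfloor$ users each, so that $mK\ge n/2$. The remaining users send a constant.

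Let $W$ be a $K\times K$ Hadamard matrix, so its entries are $\pm1$ and $W^{\mathsf T}W=KI$. A user $i\in G_j$ sends a bit $Y_i$ with
\[
\Pr[Y_i=1\mid X_i=x]=\begin{cases}q&\text{if }W_{jx}=1,\\ qe^{-\epsilon}&\text{if }W_{jx}=-1.\end{cases}
\]
This mechanism is $\epsilon$-LDP, since $q\le\frac{e^\epsilon}{e^\epsilon+1}$ implies $1-qe^{-\epsilon}\le e^\epsilon(1-q)$. It meets the entropy constraint: both entropies equal $R_\epsilon$ when $R\ge R_\epsilon$, and both are at most $H_2(p_R)=R$ otherwise.

Put $Z_i=\big(2Y_i-q(1+e^{-\epsilon})\big)/\gamma$. For $i\in G_j$ we have $\E Z_i=\sum_{x\in[k]}W_{jx}p_x$. Since $Y_i$ is a bit with mean at most $q$, its variance is at most $\min\{1/4,q\}$. Thus $\operatorname{Var}Z_i\le\min\{1,4q\}/\gamma^2$. By orthogonality,
\[
\hat p_x=\frac1{mK}\sum_{j=1}^K\sum_{i\in G_j}W_{jx}Z_i
\]
is an unbiased estimator of $p_x$. By independence, its variance is at most $\min\{1,4q\}/(mK\gamma^2)\le\kappa/k$. Summing over $x\in[k]$ gives $\E\|\hat\bp-\bp\|_2^2\le\kappa$. Euclidean projection onto $\Delta_k$ does not increase this error.
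\end{proof}

\begin{remark}
The correction also applies if one requires the stronger property that each output is generated from a key of entropy at most $R$. Theorem~\ref{thm:lower} still holds, since $H(Y|X=x)\le H(U)$. For $R<R_\epsilon$ and $p_R\le1/3$, run the scheme above with $q'=p_R/2$ in place of $q$. This at most doubles the bound $8kq/(n\gamma^2)$. A key with probabilities $q'e^{-\epsilon}$, $q'(1-e^{-\epsilon})$, and $1-q'$ generates the mechanism. Its entropy is at most $H_2(q')+q'\le H_2(p_R)=R$, because $H_2$ has slope at least one on $(0,1/3]$.
\end{remark}

\section{Private Recoverability (Proof of Theorem~\ref{thm:key})}\label{sec:rec}

\begin{lemma}\label{lem:cube}
If the ratio of any two entries of $\pi\in\Delta_k$ is at most $e^\epsilon$, then $H(\pi)\ge h$.
\end{lemma}

\begin{proof}
The case $\epsilon=0$ is immediate, so let $\epsilon>0$. The vector $w=\pi/\min_x\pi_x$ lies in the cube $[1,e^\epsilon]^k$, so it is a convex combination $\sum_v\lambda_vv$ of the vertices. Therefore
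\[
\pi=\sum_v\frac{\lambda_v\|v\|_1}{\|w\|_1}\cdot\frac v{\|v\|_1}
\]
is a convex combination of permutations of the distributions $\pi^s$. Concavity gives $H(\pi)\ge\min_sH(\pi^s)$.

With $D=k+s(e^\epsilon-1)$, the entropy of $\pi^s$ in nats is $F(s)=\ln D-\epsilon e^\epsilon s/D$. For real $s\in[0,k]$,
\[
F'(s)=\frac{(e^\epsilon-1)^2(s-l)}{D^2}.
\]
Since $F(0)=F(k)=\ln k$, we have $0<l<k$. The function decreases up to $l$ and increases afterwards, so its minimum over the integers is at $\lfloor l\rfloor$ or $\lceil l\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
For a fixed key value $u$, the map $f(\cdot,u)$ is injective by recoverability. Hence $|\mathcal Y|\ge k^T$. Changing one coordinate at a time, privacy shows that an output which is possible for one input is possible for all inputs. So $f(\mathbf x,\cdot)$ is onto $\mathcal Y$, and $|\mathcal U|\ge|\mathcal Y|$.

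Now let $X$ be uniform on $[k]^T$ and independent of $U$, and let $Y=f(X,U)$. Write $X^{(-t)}$ for all coordinates of $X$ except the $t$-th. Given $Y=y$ and $X^{(-t)}$, the law of $X^{(t)}$ is proportional to $Q(y|\cdot)$ evaluated at $k$ inputs that differ only in coordinate $t$. Lemma~\ref{lem:cube} applies to this law. Since $X$ is a function of $(Y,U)$,
\[
H(U)\ge H(U|Y)\ge H(X|Y)\ge\sum_{t=1}^TH\big(X^{(t)}\,\big|\,Y,X^{(-t)}\big)\ge Th .
\]
The third inequality follows from the chain rule, because further conditioning cannot increase entropy.

For equality, identify $[k]$ with $\mathbb Z_k$ and choose $s$ with $H(\pi^s)=h$. Let $U$ consist of $T$ independent draws from $\pi^s$, and release $Y=\mathbf x+U$. Then $\mathbf x=Y-U$, $|\mathcal U|=|\mathcal Y|=k^T$, and $H(U)=Th$. Finally, changing one coordinate of $\mathbf x$ changes one factor of $Q(y|\mathbf x)=\prod_t\pi^s(y^{(t)}-x^{(t)})$, by a ratio of at most $e^\epsilon$.
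\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} J.~Acharya and Z.~Sun. Communication complexity in locally private distribution estimation and heavy hitters. In \emph{International Conference on Machine Learning}, 2019.

\bibitem{AZ} S.~Asoodeh and H.~Zhang. Contraction of locally differentially private mechanisms. \emph{IEEE Journal on Selected Areas in Information Theory}, 2024.

\bibitem{BCO} L.~P. Barnes, W.-N. Chen, and A.~\"Ozg\"ur. Fisher information under local differential privacy. arXiv:2005.10783, 2020.

\bibitem{CSV} C.~L. Canonne, F.~E. Su, and S.~P. Vadhan. The randomness complexity of differential privacy. In \emph{Innovations in Theoretical Computer Science}, 2025.

\bibitem{DJW} J.~C. Duchi, M.~I. Jordan, and M.~J. Wainwright. Minimax optimal procedures for locally private estimation. \emph{Journal of the American Statistical Association}, 2018. arXiv:1604.02390.

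\bibitem{GI} E.~Ghazi and I.~Issa. Total variation meets differential privacy. arXiv:2311.01553, 2023.

\bibitem{GDCFD} A.~M. Girgis, D.~Data, K.~Chaudhuri, C.~Fragouli, and S.~Diggavi. Successive refinement of privacy. arXiv:2005.11651, 2020.

\bibitem{KOV} P.~Kairouz, S.~Oh, and P.~Viswanath. Extremal mechanisms for local differential privacy. \emph{Journal of Machine Learning Research}, 2016.

\bibitem{KP} N.~P. Kalinin and R.~Pagh. Dithered Gaussian mechanism for randomness-efficient differential privacy. arXiv:2607.06320, 2026.

\bibitem{Sha} C.~E. Shannon. Communication theory of secrecy systems. \emph{Bell System Technical Journal}, 28(4):656--715, 1949.

\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{YB} M.~Ye and A.~Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. \emph{IEEE Transactions on Information Theory}, 2018. arXiv:1702.00610.

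\end{thebibliography}

\end{document}
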